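# A refined Jensen's inequality with optimal dilation for $s$-concave measures on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an integrable random element of a separable Hilbert space, with $s$-concave law $P$, $-1<s\le 1$. Let $A$ be a convex Borel set and $B\subset A$ any Borel set of positive probability, with barycenters $m_A,m_B$ and $p=P(B)/P(A)$. We prove that every lower semicontinuous convex $f$ satisfies

$$\mathbb E\Big(f\Big(m_A+\frac{X-m_B}{\lambda}\Big)\,\Big|\,X\in B\Big)\le \mathbb E\big(f(X)\,|\,X\in A\big),\qquad \lambda=1+\frac{1-p^s}{s}.$$

For log-concave laws, $\lambda=1+\log(1/p)$. For each $s$ and $p$, no smaller factor works for all such laws and sets. Leorato (2009) stated the inequality with $\lambda=1$ for convex sets with a common barycenter. We show that this statement is false in every dimension $d\ge2$. For those pairs of sets and log-concave laws on $\mathbb R^d$, $d\ge 2$, we prove that the best factor is $1+\min\{d,\log(1/p)\}$ up to absolute constants. A convexity criterion for continuous functions on $\mathbb R^d$ and a risk bound for selected samples follow.

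*Key words:* Jensen's inequality, convex order, $s$-concave measure, barycenter, partial optimal transport.

*MSC:* 60E15, 52A40

## 1 Introduction

Convex functions provide a standard way of comparing the dispersion of two distributions. The simplest comparison is Jensen's inequality,

$$f(\mathbb EX)\le \mathbb E f(X),\tag{1.1}$$

which ranks a law above the point mass at its mean. Conditioning $X$ on smaller and smaller sets suggests a way to interpolate between the two sides.

Let $X$ have law $P$ and put $m_A=\mathbb E(X\,|\,X\in A)$. On the real line, a result of Karlin and Novikoff (1963) gives

$$\mathbb E(f(X)\,|\,X\in B)\le \mathbb E(f(X)\,|\,X\in A)\tag{1.2}$$

for convex $f$ and intervals $B\subset A$ with $m_A=m_B$. The main theorem of Leorato (2009, Theorem 4) asserts (1.2) for closed bounded convex sets $B\subset A$ with $m_A=m_B$ in any Hilbert space.

That assertion fails in the plane. Take $P$ uniform on $A=\{|x|+|y|\le1\}$, with $B=A\cap\{|y|\le 1/2\}$ and $f(x,y)=|x|$. Both barycenters are $0$, but the left side of (1.2) is $7/18$ and the right side is $1/3$. In the argument following equation (3.9) of that paper, an index $l$ that depends on the point is treated as constant under the integral sign. Other failures of monotonicity under inclusion are known in convex geometry; see Rademacher (2012).

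In this paper we ask how much the law on $B$ must be contracted for the comparison to hold. We look for $\lambda\ge1$ such that

$$\mathbb E\Big(f\Big(m_A+\frac{X-m_B}{\lambda}\Big)\,\Big|\,X\in B\Big)\le \mathbb E(f(X)\,|\,X\in A)\tag{1.3}$$

for all lower semicontinuous convex $f$. The left side is at least $f(m_A)$, so (1.3) refines (1.1).

Write $p=P(B)/P(A)$. With no assumption on the shape of $P$, the best factor is $1/p$. Our main result is that, if $P$ is $s$-concave with $-1<s\le1$ and $A$ is convex, the best factor over all such laws and all Borel sets $B\subset A$ is

$$\lambda_s(p)=1+\int_p^1u^{s-1}\,du=\begin{cases}1+(1-p^s)/s,& s\ne0,\\ 1+\log(1/p),& s=0.\end{cases}\tag{1.4}$$

Here $B$ need not be convex, the sets need not be bounded, and the barycenters need not agree. The case $s=0$ covers all log-concave laws, including Gaussian ones. The case $s=1/d$ covers uniform laws on convex bodies in $\mathbb R^d$, where the factor never exceeds $d+1$.

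Several earlier results are close to (1.3). When $m_A=m_B$, the elementary factor $1/p$ follows from Dragomir's comparison of Jensen gaps, in the form given by Aldaz (2011). For log-concave $P$ and $f$ a seminorm centered at $m_A$, the lemma of Borell (1974) gives the factor $C(1+\log(1/p))$ with an absolute constant $C$.

For Gaussian $P$ and $A$ the whole space, Hargé (2004) proved (1.3) with $\lambda=1$ for convex $B$. In the same setting, the subgaussian comparison theorem of van Handel (2025) gives $C\sqrt{1+\log(1/p)}$ for arbitrary $B$. These two bounds are smaller than (1.4) for small $p$, but they require the dominating law to be Gaussian.

We know of no earlier bound like (1.4) that covers all convex functions and all log-concave laws. It cannot be deduced just by comparing one-dimensional marginals, since their convex ordering does not imply the multivariate one (see Guéant, 2026).

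Our main tool is a partial transport problem whose dual variables turn out to be concave functions of $\lambda_s(q)$, where $q$ is the transported mass. Section 2 proves this for maxima of finitely many affine functions. Section 3 derives (1.3) in Hilbert spaces and shows that the factor is optimal. Section 4 returns to convex sets with a common barycenter. Section 5 gives an application to selected samples.

Throughout, $\mathfrak X$ is a separable real Hilbert space and all laws have a finite first moment. We abbreviate $\mathbb E(\cdot\,|\,X\in A)$ to $\mathbb E(\cdot\,|A)$.

## 2 Piecewise affine convex functions

For $a,b>0$ and $0<\theta<1$, let $M_s^\theta(a,b)=((1-\theta)a^s+\theta b^s)^{1/s}$, with $M_0^\theta(a,b)=a^{1-\theta}b^\theta$. A probability measure $\mu$ is *$s$-concave* if

$$\mu(E)\ge M_s^\theta(\mu(C),\mu(D))\tag{2.1}$$

whenever $C,D,E$ are Borel sets with $\mu(C)\mu(D)>0$ and $E\supset(1-\theta)C+\theta D$. By inner regularity this agrees with the definition of Borell (1974). Log-concave means $0$-concave.

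The property is preserved by continuous affine maps and by conditioning on convex Borel sets. Also, an $s$-concave law on $\mathbb R$ is either a point mass or has no atoms. Indeed, suppose $x$ is an atom and $D\not\ni x$ is a compact interval of positive mass. All the sets $(1-\theta)x+\theta D$ have mass at least $\min\{\mu\{x\},\mu(D)\}$, and infinitely many of them are pairwise disjoint, which is impossible.

**Theorem 1** *Let $\xi=(\xi_1,\dots,\xi_k)$ be an integrable random vector with $s$-concave law, $-1<s\le1$. Let $\rho_1,\dots,\rho_k>0$ satisfy $\sum\rho_i=1$ and $\sum\rho_i\xi_i=0$ a.s. For $0<q\le1$ and $c\in\mathbb R^k$, put*

$$\Psi_q(c)=q\sum_i\rho_ic_i+\mathbb E\max_i(\xi_i-c_i)_+,\qquad \Phi(q)=\inf_c\Psi_q(c).$$

*Then, for $0<p\le1$,*

$$\Phi(p)\le p\,\lambda_s(p)\,\mathbb E\max_i\xi_i.\tag{2.2}$$

**Proof.** We have $\max_i\xi_i\ge0$ and

$$\max_i(\xi_i-c_i)_+\ge q\sum_i\rho_i(\xi_i-c_i)=-q\sum_i\rho_ic_i.$$

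Hence, without using $s$-concavity,

$$0\le\Phi(q)\le\Psi_q(0)=\mathbb E\max_i\xi_i.\tag{2.3}$$

This settles $p=1$, so let $p<1$.

*Step 1: removing ties.* If $\xi$ is a.s. constant, the choice $c=\xi$ gives $\Phi(p)=0$. Otherwise $k\ge2$ and some coordinate $\zeta$ of $\xi$ is not constant.

Choose distinct nonzero numbers $a_1,\dots,a_k$ with $\sum\rho_ia_i=0$, and set $\xi_i^\varepsilon=\xi_i+\varepsilon a_i\zeta$. The vector $\xi^\varepsilon$ is a linear image of $\xi$ and satisfies the hypotheses. Each of the variables $\xi^\varepsilon_i$ and $\xi^\varepsilon_i-\xi^\varepsilon_j$, $i\ne j$, is a.s. constant for at most one $\varepsilon$. Replacing $\xi$ by $\xi^\varepsilon$ changes both sides of (2.2) by $O(\varepsilon)$. We may therefore assume that all $\xi_i$ and all $\xi_i-\xi_j$, $i\ne j$, have no atoms.

*Step 2: the minimizers.* Define the disjoint cells and their masses

$$C_i(c)=\{x\in\mathbb R^k:\ x_i-c_i>0,\ \ x_i-c_i>x_j-c_j\text{ for all }j\ne i\},\qquad \pi_i(c)=\Pr\{\xi\in C_i(c)\}.$$

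Ties have probability zero. By dominated convergence, each $\pi_i$ is continuous, and the convex function $\Psi_q$ has partial derivatives $q\rho_i-\pi_i(c)$.

With $r=\max_i(-c_i)_+$ we have

$$\Psi_q(c)\ge q\sum_i\rho_i(c_i+r)+(1-q)r-\mathbb E\max_i|\xi_i|.$$

Since $r\ge0$ and $c_i+r\ge0$, the function $\Psi_q$ is coercive for $0<q<1$. So it has minimizers, and these are exactly the solutions of

$$\pi_i(c)=q\rho_i,\qquad i=1,\dots,k.\tag{2.4}$$

*Step 3: a comparison principle.* We claim that

$$\pi_i(c)>\pi_i(c')\ \text{ for all } i\quad\Longrightarrow\quad c_i<c'_i\ \text{ for all } i.\tag{2.5}$$

Suppose that $J=\{i:c_i\ge c_i'\}$ is nonempty. Let $x\in C_i(c)$ with $i\in J$. Then $x_i-c_i'>0$, and for $j\notin J$,

$$x_i-c_i'\ge x_i-c_i>x_j-c_j>x_j-c_j'.$$

Apart from ties, $x$ therefore lies in $\bigcup_{l\in J}C_l(c')$. Thus $\sum_{J}\pi_i(c)\le\sum_J\pi_i(c')$, contrary to the hypothesis of (2.5).

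For each $q\in(0,1)$, pick a solution $c^0(q)$ of (2.4). By (2.5), its coordinates decrease in $q$. Hence the limit $c(q)=\lim_{q'\uparrow q}c^0(q')$ exists and is finite. By continuity of the $\pi_i$, it also solves (2.4).

*Step 4: concavity.* Let $t(q)=\lambda_s(q)-1$. This is a decreasing bijection of $(0,1)$ onto an interval $(0,T)$, with $T\le\infty$. Fix $q_0,q_1,\theta\in(0,1)$, and put

$$q=M_s^\theta(q_0,q_1),\qquad \tilde c=(1-\theta)c(q_0)+\theta c(q_1).$$

Then $t(q)=(1-\theta)t(q_0)+\theta t(q_1)$. The inequalities defining $C_i(c)$ are jointly linear in $(x,c)$, so

$$C_i(\tilde c)\supset(1-\theta)C_i(c(q_0))+\theta\, C_i(c(q_1)).$$

By (2.1) and (2.4), $\pi_i(\tilde c)\ge q\rho_i$ for every $i$. For $q'<q$, (2.5) now gives $\tilde c_i<c_i^0(q')$. Letting $q'\uparrow q$, we get $\tilde c_i\le c_i(q)$. Thus each $c_i(q)$ is a concave function of $t(q)$, and so is

$$\gamma(q)=\sum_i\rho_ic_i(q).$$

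By (2.4), the event $\{\xi_i\le c_i(q)\text{ for all }i\}$ has probability $1-q>0$. Since $\sum\rho_i\xi_i=0$ a.s., this forces $\gamma(q)\ge0$. A nonnegative concave function on $(0,T)$, divided by its argument, is nonincreasing. Therefore

$$q\longmapsto\gamma(q)/t(q)\quad\text{is nondecreasing on }(0,1).\tag{2.6}$$

*Step 5: integration.* The function $\Phi$ is concave, being an infimum of affine functions of $q$. Moreover,

$$\Phi(q')\le\Psi_{q'}(c(q))=\Phi(q)+(q'-q)\gamma(q),$$

so $\Phi'=\gamma$ almost everywhere. Taking $c=(R,\dots,R)$ gives $0\le\Phi(q)\le qR+\mathbb E(\max_i\xi_i-R)_+$ for every $R$, whence $\Phi(0+)=0$. Together with (2.3), this yields

$$\Phi(p)=\int_0^p\gamma,\qquad\int_0^1\gamma\le\mathbb E\max_i\xi_i.$$

Let $\kappa=\gamma(p)/t(p)$. By (2.6), $\gamma\le\kappa t$ on $(0,p]$ and $\gamma\ge\kappa t$ on $[p,1)$. Hence $\int_0^p\gamma\int_p^1t\le\int_0^pt\int_p^1\gamma$. Adding $\int_0^p\gamma\int_0^pt$ to both sides gives

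$$\int_0^p\gamma\le\frac{\int_0^pt}{\int_0^1t}\int_0^1\gamma .$$

Finally, direct integration shows that

$$\int_0^pt(q)\,dq=\frac{p\,\lambda_s(p)}{1+s},\qquad 0<p\le 1,\tag{2.7}$$

and (2.2) follows. $\square$

**Remark 1** The ingredients of this proof have separate histories. Prescribing cell masses by convex minimization is standard in semi-discrete transport (Aurenhammer, Hoffmann and Aronov, 1998). Caplin and Nalebuff (1991) used Brunn–Minkowski-type inequalities to obtain concavity properties of such masses, viewed as demand functions. Principles like (2.5) are known for demand systems (Berry, Gandhi and Haile, 2013). Comparing a concave profile with a linear one is the method of Berwald (1947). Here they are combined to give concavity along the whole path (2.4).

## 3 Convex functionals on a Hilbert space

We use the following standard fact. A lower semicontinuous convex function $f:\mathfrak X\to(-\infty,+\infty]$ is the supremum of its continuous affine minorants. Countably many of them suffice, by the Lindelöf property applied to the complement of the epigraph. In particular, all integrals below are well defined in $(-\infty,+\infty]$.

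**Theorem 2** *Let $\mu,\nu$ be probability measures on $\mathfrak X$ with finite first moments and means $m_\mu,m_\nu$. Suppose that $p\nu\le\mu$ for some $0<p\le1$, and that either*

*(i) $\mu$ is $s$-concave, $-1<s\le1$, and $\lambda\ge\lambda_s(p)$; or*

*(ii) $\mu$ is arbitrary and $\lambda\ge1/p$.*

*Then, for every lower semicontinuous convex $f:\mathfrak X\to(-\infty,+\infty]$,*

$$\int f\Big(m_\mu+\frac{x-m_\nu}{\lambda}\Big)\,d\nu(x)\le\int f\,d\mu.\tag{3.1}$$

*In particular, if $P$ is $s$-concave, $A$ is a convex Borel set and $B\subset A$ is a Borel set with $P(B)>0$, then (1.3) holds with $\lambda=\lambda_s(P(B)/P(A))$.*

**Proof.** Let $X\sim\mu$, $Y\sim\nu$ and $Z=m_\mu+(Y-m_\nu)/\lambda$. By monotone convergence, it is enough to prove $\mathbb Ef(Z)\le\mathbb Ef(X)$ for

$$f=\max_{i\le k}\ell_i,\qquad \ell_i(x)=\langle u_i,x\rangle+\beta_i.$$

We fix the law of the maximizing index, a device that goes back to Fernique (see van Handel, 2025). Let $I$ be the least index with $f(Z)=\ell_I(Z)$, and let $\rho_i=\Pr\{I=i\}$. Deleting the $\ell_i$ with $\rho_i=0$ leaves $f(Z)$ a.s. unchanged and does not increase $f(X)$. So we may assume that all $\rho_i>0$.

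Since $\mathbb EZ=\mathbb EX$, we may also subtract the affine function $\sum\rho_j\ell_j$ from every $\ell_i$. After this,

$$\mathbb Eu_I=0,\qquad\mathbb E\beta_I=0,\qquad f\ge0.$$

Consequently,

$$\mathbb Ef(Z)=\mathbb E\ell_I(Z)=\lambda^{-1}\mathbb E\langle u_I,Y\rangle=\lambda^{-1}\mathbb E\ell_I(Y).\tag{3.2}$$

Put $\xi_i=\ell_i(X)$, so that $\sum\rho_i\xi_i=0$. For any $c\in\mathbb R^k$,

$$\ell_I(Y)\le c_I+\max_i(\ell_i(Y)-c_i)_+ .$$

The last term is nonnegative and $p\nu\le\mu$. Taking expectations therefore gives $p\,\mathbb E\ell_I(Y)\le\Psi_p(c)$. By (3.2),

$$\mathbb Ef(Z)\le\frac{\Phi(p)}{p\lambda}.$$

The right side is at most $\mathbb E\max_i\xi_i=\mathbb Ef(X)$. This follows from Theorem 1 in case (i), and from (2.3) in case (ii).

For the last assertion, take $\mu=P(\cdot\,|A)$ and $\nu=P(\cdot\,|B)$. $\square$

The next result shows that the factors cannot be lowered. We use the theorem of Borell (1975) that a density $g$ on an interval defines an $s$-concave law if $g^{s/(1-s)}$ is concave ($0<s<1$), $\log g$ is concave ($s=0$), $g^{s/(1-s)}$ is convex ($s<0$), or $g$ is constant ($s=1$).

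**Theorem 3** *Fix $0<p<1$. In each case below, (1.3) fails for some continuous convex $f$, some law $P$, and some sets $B\subset A$ of the stated kind with $P(B)/P(A)=p$.*

*(i) $1\le\lambda<\lambda_s(p)$, with $-1<s\le1$. Here $P$ is $s$-concave on $A=\mathbb R$, the set $B$ is closed, and $m_A=m_B$.*

*(ii) $1\le\lambda<1+\log(1/p)$. Here $P$ is log-concave on $\mathbb R^2$, and $A,B$ are closed and convex.*

*(iii) $1\le\lambda<1/p$. Here $P$ is absolutely continuous on $\mathbb R^2$, the sets $A,B$ are compact and convex, and $m_A=m_B$.*

**Proof.** (i) Let $X$ be symmetric with $|X|=t(U)$, where $U$ is uniform on $(0,1)$ and $t=\lambda_s-1$. Its density is $\frac12(1-s|x|)^{1/s-1}$ on $\{s|x|<1\}$, or $\frac12e^{-|x|}$ if $s=0$. So its law is $s$-concave.

The set $B=\{|x|\ge t(p)\}$ has probability $p$ and barycenter $0$. By (2.7),

$$\mathbb E(|X|\,|B)=\frac1p\int_0^pt=\lambda_s(p)\,\mathbb E|X|.$$

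Take $f(x)=|x|$.

(ii) Let $P$ have density $e^{-x-y}$ on $A=[0,\infty)^2$. For $M>0$ and $\tau\ge0$, let $B=A\cap\{y\ge M(\tau-x)\}$. Then $e^{-\tau}\le P(B)\le e^{-\tau}+1/M$. By continuity we can choose $\tau=\tau_M$ with $P(B)=p$, and then $\tau_M\to\log(1/p)$ as $M\to\infty$.

Since $B\supset A\cap\{x\ge\tau_M\}$, the first coordinate $b$ of $m_B$ satisfies

$$b\ge(1+\tau_M)e^{-\tau_M}/p\longrightarrow1+\log(1/p).$$

Thus $b>\lambda$ for large $M$. The function $f(x,y)=(-x)_+$ vanishes on $A$. On the other hand, $1+(x-b)/\lambda<0$ on $B\cap\{x<b-\lambda\}$, a set of positive probability. So the left side of (1.3) is positive and the right side is zero.

(iii) Let $A=[-1,1]\times[-2,2]$ and $B=[-1,1]^2$. Spread mass $p$ uniformly on $B$, and mass $1-p$ uniformly on $\{|x|\le\varepsilon,\ 1\le|y|\le2\}$. For $f(x,y)=|x|$, inequality (1.3) reads $1/\lambda\le p+(1-p)\varepsilon$. This is false for small $\varepsilon$. $\square$

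**Remark 2** One might try to keep the left side of (1.2) and multiply the Jensen gap by a constant instead. In that form, $s$-concavity brings no gain over $1/p$. In example (i), the function $f(x)=(|x|-t(p))_+$ vanishes at the common barycenter and has $\mathbb E(f|B)=p^{-1}\mathbb E(f|A)$.

For $s>0$, the factor stays bounded as $p\to0$. This gives a statement in which $p$ does not appear.

**Corollary 1** *Let $X$ be uniform on a convex body $A\subset\mathbb R^d$, and let $Y$ be any random vector with values in $A$. For every convex $f:\mathbb R^d\to\mathbb R$,*

$$\mathbb Ef\Big(\mathbb EX+\frac{Y-\mathbb EY}{d+1}\Big)\le\mathbb Ef(X).$$

*No constant smaller than $d+1$ works for all $A$ and $Y$.*

**Proof.** The law of $X$ is $1/d$-concave by the Brunn–Minkowski inequality, and $\lambda_{1/d}(p)\le d+1$. Take $X$ and $Y$ independent. The vector $(1-\varepsilon)Y+\varepsilon X$ has a bounded density supported in $A$, so Theorem 2 applies to its law with $\lambda=d+1$. Let $\varepsilon\to0$.

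For optimality, take $A=\{(x,y)\in\mathbb R\times\mathbb R^{d-1}:|x|+\|y\|\le1\}$ and $f(x,y)=|x|$. Let $Y=(\pm1,0)$ with equal probabilities. Then $\mathbb Ef(Y)=1$ and $\mathbb Ef(X)=1/(d+1)$. $\square$

## 4 Jensen-type inequalities for convex sets with a common barycenter

We now impose both of the conditions on $B$ used by Leorato (2009). For $0<p<1$, let $\Lambda(d,p)$ be the infimum of those $\lambda\ge1$ for which (1.3) holds for all log-concave $P$ on $\mathbb R^d$, all convex $f:\mathbb R^d\to\mathbb R$, and all closed convex $B\subset A$ with $m_A=m_B$ and $P(B)/P(A)=p$.

Two known results are needed. A log-concave law on $\mathbb R^d$ has a log-concave density on the affine hull of its support (Borell, 1975). A log-concave probability density $g$ on $\mathbb R^d$ with mean $m$ satisfies $\sup g\le e^dg(m)$ (Fradelizi, 1997).

**Theorem 4** *For $d\ge2$ and $0<p<1$,*

$$\tfrac12\lambda_{1/d}(p)\le\Lambda(d,p)\le\min\{1+\log(1/p),\ 5(d+1)\}.\tag{4.1}$$

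*In particular, the ratio of $\Lambda(d,p)$ to $1+\min\{d,\log(1/p)\}$ lies between $1/4$ and $5$.*

**Proof.** *Upper bound.* Theorem 2 gives $1+\log(1/p)$. For the other bound, let $\mu=P(\cdot\,|A)$ and $m=m_A=m_B\in B$. The case of a point mass is trivial. Passing to the affine hull of the support can only lower $d$, so assume that $\mu$ has a log-concave density $g$ on $\mathbb R^d$.

Let $Y\sim P(\cdot\,|B)$ and $X'\sim\mu$ be independent, and put $W=(Y+3X')/4$. Log-concavity gives $g(x)\ge g(Y)^{1/4}g((4x-Y)/3)^{3/4}$. The density $w$ of $W$ therefore satisfies

$$w(x)=(4/3)^d\,\mathbb E\,g\big((4x-Y)/3\big)\le(4/3)^dg(x)^{4/3}\,\mathbb E\,g(Y)^{-1/3}.$$

Since $B$ is convex and contains $m$,

$$\int_Bg\ge(2/3)^d\int_Bg\Big(\frac{m+2y}3\Big)dy\ge(2/3)^dg(m)^{1/3}\int_Bg^{2/3}.$$

That is, $\mathbb E\,g(Y)^{-1/3}\le(3/2)^dg(m)^{-1/3}$. Fradelizi's inequality now yields $w\le2^de^{d/3}g$.

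Because $1+d(\log2+\frac13)\le\frac54(d+1)$, Theorem 2 applies to the law of $W$ with $\lambda=\frac54(d+1)$. Also $\mathbb E(W-m\,|\,Y)=(Y-m)/4$. By the conditional Jensen inequality,

$$\mathbb Ef\Big(m+\frac{Y-m}{4\lambda}\Big)\le\mathbb Ef\Big(m+\frac{W-m}{\lambda}\Big)\le\int f\,d\mu .$$

*Lower bound.* Let $P$ be uniform on the double cone $A$ from the proof of Corollary 1. Let $B=A\cap\{\|y\|\le r\}$, with $r\in(0,1)$ chosen so that $P(B)=p$. Both barycenters are $0$.

Given $B$, the density of $|x|$ on $[0,1]$ is proportional to $\min\{r,1-x\}^{d-1}$. With $a=1-r$, integration gives $p=r^{d-1}(da+r)$ and

$$R:=\frac{\mathbb E(|x|\,|B)}{\mathbb E(|x|\,|A)}=\frac{\frac12d(d+1)a^2+(d+1)ar+r^2}{da+r}.$$

Taking $f=|x|$ shows that $\Lambda(d,p)\ge R$. The product

$$((d+1)a+r)(da+r)=d(d+1)a^2+(2d+1)ar+r^2$$

is at most twice the numerator of $R$. Since $r^d\le p$, it follows that

$$2R\ge(d+1)a+r=1+d(1-r)\ge\lambda_{1/d}(p).$$

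The last assertion follows from $d(1-e^{-L/d})\ge\frac12\min\{d,L\}$ with $L=\log(1/p)$. $\square$

**Remark 3** Let $d\to\infty$ in the lower bound. It shows that for log-concave laws on an infinite-dimensional space, requiring $B$ to be convex with $m_A=m_B$ can lower the factor $1+\log(1/p)$ by at most one half. We do not determine the exact constant under these two simultaneous restrictions. For uniform laws on convex bodies, letting $r\to0$ shows that the best factor independent of $p$ lies between $(d+1)/2$ and $d+1$.

We turn to the inverse implication. Let $P$ have a positive continuous density on an open convex set $D\subset\mathbb R^d$. Call $(A,B)$ *admissible* if $B\subset A\subset D$ are compact convex sets with nonempty interiors and $m_A=m_B$. As before, $p=P(B)/P(A)$.

**Theorem 5** *Let $P$ be as above, and let $f:D\to\mathbb R$ be continuous.*

*(i) $f$ is convex if and only if (1.3) holds with $\lambda=1/p$ for every admissible pair. If $P$ is $s$-concave, $-1<s\le 1$, the same equivalence holds with $\lambda=\lambda_s(p)$.*

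*(ii) If $d\ge2$, then (1.2) holds for every admissible pair if and only if $f$ is affine.*

**Proof.** If $f$ is convex, apply Theorem 2 to the function equal to $f$ on $A$ and to $+\infty$ elsewhere. If $f$ is affine, (1.2) is an equality. It remains to prove the two converses.

(i) Assume only that each admissible pair satisfies (1.3) for some $\lambda\ge1$. Fix a convex body $A\subset D$, and let $S(x,r)$ denote the closed ball with center $x$ and radius $r$. The point $m_A$ is interior to $A$, so $S(m_A,2r)\subset A$ for small $r$.

The continuous map $x\mapsto m_A+x-m_{S(x,r)}$ sends $S(m_A,r)$ into itself. By Brouwer's theorem it has a fixed point $x$, and then $(A,S(x,r))$ is admissible. Letting $r\to0$ in (1.3) gives

$$f(m_A)\le\mathbb E(f|A).\tag{4.2}$$

Fix a segment in $D$, and choose coordinates $(u,y)\in\mathbb R\times\mathbb R^{d-1}$ in which it is $[\alpha,\beta]\times\{0\}$. Let $\varphi(u)=f(u,0)$, and let $w(u)$ be the density of $P$ at $(u,0)$. Write $\langle\cdot\rangle_{a,b}$ for the average over $[a,b]$ with weight $w$. Applying (4.2) to cylinders that shrink to $[a,b]\times\{0\}$ gives

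$$\varphi(\langle u\rangle_{a,b})\le\langle\varphi\rangle_{a,b},\qquad\alpha\le a<b\le\beta.\tag{4.3}$$

Suppose that $f$ is not convex. We can then choose the segment, and subtract an affine function, so that $\varphi(\alpha)=\varphi(\beta)=0<\max\varphi$. Let $u_0$ be the largest maximizer. By continuity there are $a<u_0<b$ in $[\alpha,\beta]$ with $\langle u\rangle_{a,b}=u_0$. But $\langle\varphi\rangle_{a,b}<\varphi(u_0)$, which contradicts (4.3).

(ii) Assume (1.2) for all admissible pairs. The argument just given shows that $f$ is convex. Suppose that on some segment $\varphi$ is not affine, and put $\bar u=\langle u\rangle_{\alpha,\beta}$.

For $\tau\in[\alpha,\beta]$, let $r_\tau$ be the tent function on $[\alpha,\beta]$ that equals $1$ at $\tau$ and vanishes at the endpoints other than $\tau$. The mean of the density proportional to $wr_\tau^{d-1}$ is continuous in $\tau$. It is below $\bar u$ for $\tau=\alpha$ and above $\bar u$ for $\tau=\beta$. Fix $\tau\in(\alpha,\beta)$ for which it equals $\bar u$.

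Let $g_0$ and $g_1$ be the probability densities proportional to $w$ and $wr_\tau^{d-1}$. There are $\alpha<u_1<u_2<\beta$ such that $g_0-g_1$ is negative on $(u_1,u_2)$ and positive outside $[u_1,u_2]$. We use the sign-change argument of Karlin and Novikoff (1963). Let $\ell$ be the affine function that agrees with $\varphi$ at $u_1$ and $u_2$. Then

$$\int\varphi\,(g_0-g_1)=\int(\varphi-\ell)(g_0-g_1)>0,$$

because the last integrand is continuous, nonnegative and not identically zero. We can therefore choose $\alpha<a<b<\beta$, close to the endpoints, with

$$\langle u\rangle_{a,b}=\bar u,\qquad\langle\varphi\rangle_{a,b}>\int\varphi g_1 .$$

Put $K=\{(u,y):\alpha\le u\le\beta,\ \|y\|\le r_\tau(u)\}$ and $L=[a,b]\times\{\|y\|\le\eta\}$. Fix $\eta>0$ so small that, for every $v\in[-\eta,\eta]^d$,

$$L+v\subset K,\qquad\langle\varphi\rangle_{a+v_1,b+v_1}>\int\varphi g_1.\tag{4.4}$$

Let $T_\delta(u,y)=(u,\delta y)$, $A=T_\delta K$ and $B_v=T_\delta(L+v)$. For small $\delta$, these sets lie in $D$. Since $f$ and the density are continuous, as $\delta\to0$ we have, uniformly in $v$,

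$$\mathbb E(f|B_v)-\mathbb E(f|A)\to\langle\varphi\rangle_{a+v_1,b+v_1}-\int\varphi g_1,$$

$$T_\delta^{-1}(m_{B_v}-m_A)\to\big(\langle u\rangle_{a+v_1,b+v_1}-\bar u,\ v_2,\dots,v_d\big).$$

The $i$-th coordinate of the second limit is strictly positive on the face $v_i=\eta$ and strictly negative on the face $v_i=-\eta$. For small $\delta$, the Poincaré–Miranda theorem thus provides $v$ with $m_{B_v}=m_A$. By (4.4) and the first limit, this admissible pair violates (1.2).

Hence $f$ is affine on every segment, and so on $D$. $\square$

## 5 Statistical applications

Suppose that a unit with characteristic $X\sim P$ is recorded only when an event $S$ occurs, and that $\Pr(S)\ge p$. The event may depend in any way on $X$ and on unobserved variables. The law $\nu$ of $X$ given $S$ then satisfies $p\nu\le P$. Theorem 2 extends to samples from such laws, with a factor that does not grow with the sample size.

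**Corollary 2** *Let $P$ be $s$-concave on $\mathfrak X$, $-1<s\le1$, and let $\lambda=\lambda_s(p)$. Let $X_1,\dots,X_n$ be independent with law $P$. Let $Y_1,\dots,Y_n$ be independent with laws $\nu_j$ satisfying $p\nu_j\le P$. Then, for every lower semicontinuous convex $F:\mathfrak X^n\to(-\infty,+\infty]$,*

$$\mathbb EF\Big(\frac{Y_1-\mathbb EY_1}{\lambda},\dots,\frac{Y_n-\mathbb EY_n}{\lambda}\Big)\le\mathbb EF(X_1-\mathbb EX_1,\dots,X_n-\mathbb EX_n).$$

**Proof.** Take all $2n$ variables independent. Replace the arguments one at a time, applying Theorem 2 with the other arguments fixed. Fubini's theorem applies because $F$ has a continuous affine minorant. $\square$

For example, let $\bar Y_n$ be the mean of $n$ independent observations drawn from $P(\cdot\,|B)$, where $P$ is log-concave and $B$ is any Borel set of positive probability. Let $\bar X_n$ be the mean of $n$ independent unselected observations. Every continuous seminorm $N$ on $\mathfrak X$ and every $r\ge1$ then satisfy

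$$\big(\mathbb E\,N(\bar Y_n-m_B)^r\big)^{1/r}\le\Big(1+\log\frac1{P(B)}\Big)\big(\mathbb E\,N(\bar X_n-\mathbb EX)^r\big)^{1/r}.$$

Thus risk bounds for the ordinary sample mean transfer to the empirical barycenter of $B$, in any dimension and whatever the shape of $B$.

## References

[1] J.M. Aldaz. A measure-theoretic version of the Dragomir–Jensen inequality. arXiv:1101.0239 (2011).

[2] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** (1998), 61–76.

[3] S. Berry, A. Gandhi and P. Haile. Connected substitutes and invertibility of demand. *Econometrica* **81** (2013), 2087–2111.

[4] L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.* **79** (1947), 17–37.

[5] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* **12** (1974), 239–252.

[6] C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.* **6** (1975), 111–136.

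[7] A. Caplin and B. Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica* **59** (1991), 25–59.

[8] M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.* **69** (1997), 515–522.

[9] O. Guéant. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404 (2026).

[10] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588 (2025).

[11] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130** (2004), 415–440.

[12] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.* **13** (1963), 1251–1279.

[13] S. Leorato. A refined Jensen's inequality in Hilbert spaces and empirical approximations. *J. Multivariate Anal.* **100** (2009), 1044–1060. Theorem and equation numbers refer to the author's manuscript.

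[14] L. Rademacher. On the monotonicity of the expected volume of a random simplex. *Mathematika* **58** (2012), 77–91.
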